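# How fast can the slip vary? Sharp limits for parking and tracking with a wheeled mobile robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for wheeled mobile robots are often analyzed for slip that is small or slowly varying. This work asks how fast the slip may vary before every controller fails. The model is a kinematic differential-drive robot with wheel radius $r$, wheel spacing $b$ and exact pose measurements. The $n$-th derivatives of the wheel angles are bounded by $U$, the lateral slip is bounded and has its $m$-th derivative bounded by $L$, and the longitudinal slip parameters are unknown constants in $[1,\bar a]$. Let $L_*=2rU/(b\bar a)$. If $m>n$, or if $m=n$ and $L<L_*$, a pose feedback parks the robot globally in finite time. If $m<n$, or if $m=n$ and $L>L_*$, no deterministic causal controller asymptotically stabilizes a pose, even locally and even if it measures the slip. For $m=n=1$ and $L<L_*$, the longitudinal slip may vary arbitrarily in $[1,\bar a]$. A switching feedback then makes the position error decay exponentially for every reference whose linear wheel speeds stay uniformly below $rU/\bar a-bL/2$, and this speed bound cannot be raised. In the same setting, the worst-case time to park from a small lateral offset is determined asymptotically within a factor of two.

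## 1. Introduction

Mobile robots that work on soil, sand or wet floors do not roll ideally. Longitudinal slip reduces the distance covered by each wheel, and lateral slip deflects the velocity of the robot from its heading. The second effect is the harder one to reject, because it acts in a direction in which the robot has no actuation (Wang & Low, 2008).

For the differential-drive robot, Burghi, Iossaqui and Camino (2021) treat both effects with a smooth adaptive controller. They prove local ultimate boundedness of the tracking error for a slowly varying reference that never stops. Their hypotheses on the slip are that the *rate* of the longitudinal slip and the *amplitude* of the lateral slip be sufficiently small. This raises the question studied here: which restrictions on the slip are imposed by the robot itself, whatever the controller?

Earlier work gives sufficient conditions for particular designs. Matveev, Hoy, Katupitiya and Savkin (2013) use saturated sliding mode control to make a forward-moving tractor follow a path, with a residual error set by the slip estimation error (see also Hoy, 2014, Chapter 9). For parking, continuous homogeneous stabilizers are not robust to errors in the vector fields (Lizárraga, Morin & Samson, 1999). Robustness to small time-invariant errors is recovered by iterating open-loop maneuvers (Bennani & Rouchon, 1995; Morin & Samson, 1999). Without lateral slip, the unicycle can be parked in small time (d'Andréa-Novel, Coron & Perruquetti, 2019) and with unknown input coefficients (Kim, Todorovski & Krstić, 2025). To our knowledge, no threshold separating the time-varying slips that allow parking from those that defeat all controllers has been given.

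This work finds the threshold. It involves precisely the two quantities that Burghi et al. do not require to be small, namely the *amplitude* of the longitudinal slip and the *rate* of the lateral slip. There are three results.

- For constant unknown longitudinal slip, parking is possible if the robot can change its heading in place faster than the lateral slip can change, and impossible if the slip is faster. This holds for limits on wheel speed, wheel acceleration or any higher derivative (Theorem 3.3).
- For limited wheel speed, arbitrarily varying longitudinal slip with a common bound on both wheels, and lateral slip of rate at most $L$, the lateral slip costs exactly $bL/2$ of the wheel speed available for asymptotic position tracking. The reference may stop and reverse (Theorem 3.4).
- In the same setting, the worst-case time to remove a small lateral offset is, up to a factor of two, inversely proportional to the speed that remains (Theorem 3.5).

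The equality cases of the thresholds are not decided. The controllers need exact pose measurements and switch increasingly fast, so their role is to show that the limits are sharp. They use three known ideas: iterated maneuvers, following an auxiliary "guide" trajectory (Krasovskii & Subbotin, 1988), and rejecting a Lipschitz disturbance by dominating its derivative, as in higher-order sliding modes (Levant, 1993).

Section 2 describes the model. Section 3 states and proves the results, and Section 4 evaluates them for a specific robot. Two elementary inequalities are proved in Appendix A.

## 2. Kinematic model of a wheeled mobile robot

The model is that of Burghi et al. (2021). The pose is $q=(x,y,\theta)\in\mathbb R^3$. Write $z=x+iy$, $h=b/2$ and $\|q\|=|z|+h|\theta|$. The input is the pair $\xi=(\omega_l,\omega_r)$ of wheel angular velocities, and

$$\dot z=v\,(1-i\sigma)e^{i\theta},\qquad \dot\theta=\omega, \tag{1}$$

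where

$$v=\frac{v_l+v_r}{2},\qquad \omega=\frac{v_r-v_l}{b},\qquad v_j=\frac{r\omega_j}{a_j},\quad j\in\{l,r\}.$$

Here $a_l(t)$ and $a_r(t)$ are the longitudinal slip parameters and $\sigma(t)$ is the lateral slip. Note that $v_l=v-h\omega$ and $v_r=v+h\omega$, so the larger linear wheel speed is $|v|+h|\omega|$.

All signals are measurable and defined on $\mathbb R$. For $k\ge1$, a bound $|f^{(k)}|\le c$ means that $f^{(k-1)}$ exists and is $c$-Lipschitz. Inputs and slips are called *admissible* if they satisfy the following assumption.

**Assumption 1.** The integers $m,n\ge1$, the constants $U,L,\bar\sigma>0$ and the constants $\bar a_l,\bar a_r\ge1$ are known, and:

1. $\omega_j(t)=0$ for $t<0$, and $|\omega_j^{(n-1)}|\le U$.
2. $1\le a_j(t)\le\bar a_j$.
3. $|\sigma|\le\bar\sigma$ and $|\sigma^{(m)}|\le L$.

Thus $n=1$ limits the wheel speeds and $n=2$ limits the wheel accelerations. None of the constants has to be small. Define

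$$\bar a=\max\{\bar a_l,\bar a_r\},\qquad W=\frac{rU}{\bar a},\qquad L_*=\frac Wh=\frac{2rU}{b\bar a}.$$

With the slip angle $\alpha=\arctan\sigma$ and the *course* $\psi=\theta-\alpha$, the first equation in (1) reads

$$\dot z=\frac{v}{\cos\alpha}\,e^{i\psi}. \tag{2}$$

A robot that follows a curve must align its course with that curve. For this reason, tracking will be measured with the *course pose* $p=(x,y,\psi)$.

## 3. Limits of kinematic control under slip

Section 3.1 poses the problem. Section 3.2 treats constant longitudinal slip for all $m$ and $n$. Section 3.3 states the results for time-varying longitudinal slip, and Sections 3.4–3.6 prove them.

### 3.1. Preliminaries

A *controller* assigns an admissible input to each initial pose $q_0$ and each admissible slip. It must be causal: if two slips agree on $(-\infty,t]$, so do the inputs. A controller may therefore measure the present slip exactly. A *pose feedback* is a controller that depends on the slip only through the poses observed so far. The impossibility theorems below apply to all controllers, and the positive results use pose feedbacks.

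A controller *parks* the robot if:

- **(P1)** For every $\varepsilon>0$ there is $\varepsilon'>0$ such that $\|q_0\|<\varepsilon'$ implies $\|q(t)\|\le\varepsilon$ for all $t$ and all admissible slips.
- **(P2)** For all $q_0$ in some neighborhood of the origin and all admissible slips, $q(t)\to0$.

It parks the robot *globally in finite time* if, in addition, for every $q_0$ there is a time $T$ such that $q(t)=0$ for all $t\ge T$ and all admissible slips.

The obstruction to parking is that the lateral slip can imitate the heading. This is easiest to see for a continuous feedback, which slows down near the target.

**Proposition 3.1.** *Let $m=1$, and let $L,\bar\sigma>0$ be arbitrarily small. No feedback $\xi=k(t,q)$ that is continuous, periodic in $t$ and zero at $q=0$ satisfies (P1) and (P2) for all closed-loop solutions.*

*Proof.* Take $a_l=a_r=1$. Choose $\varepsilon$ so small that $|\tan\theta|\le\bar\sigma$ and $|\omega|\le L\cos^2\theta$ whenever $\|q\|\le2\varepsilon$. Solve the closed loop with $\sigma=\tan\theta$ from $q_0=(0,y_0,0)$, and freeze $\sigma$ if $\|q\|$ reaches $2\varepsilon$. The resulting signal $\sigma(t)$ is admissible. By (P1), it is never frozen if $y_0\ne0$ is small. Then $\dot y=v(\sin\theta-\sigma\cos\theta)=0$, which contradicts (P2). ∎

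The *ideal robot* is (1) with $\sigma=0$ and input $(v,\omega)$. Its *speed* is $|v|+h|\omega|$, and the *length* of a path is the integral of the speed. Let $d(p,p')$ be the infimum of the lengths of ideal paths from $p$ to $p'$. This is the minimum-time metric studied by Balkcom and Mason (2002), here with a real-valued heading.

**Lemma 3.2.** *For every $\ell>0$, the ideal robot can reach any point of the plane at distance $\rho$ by a path of length at most $2\ell+2\rho+h\rho/\ell$ that changes its heading by at most $\rho/\ell$. Consequently,*

$$\|p-p'\|\le d(p,p')\le 2\|p-p'\|+4\sqrt{h\|p-p'\|}. \tag{3}$$

*Proof.* Let the point have coordinates $(\zeta_1,\zeta_2)$ in the robot frame. Drive straight by $\zeta_1-\ell$, turn in place by $\arctan(\zeta_2/\ell)$, and drive straight by $(\ell^2+\zeta_2^2)^{1/2}$. For the upper bound in (3), take $\ell=\sqrt{h\rho}$ and add a final turn. The lower bound follows by integrating (1). ∎

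### 3.2. Constant longitudinal slip with time-varying lateral slip

**Theorem 3.3.** *Let Assumption 1 hold, with $a_l$ and $a_r$ restricted to be unknown constants.*

*(a) If $m>n$, or if $m=n$ and $L<L_*$, a pose feedback parks the robot globally in finite time.*

*(b) If $m<n$, or if $m=n$ and $L>L_*$, no controller parks the robot.*

The threshold does not depend on $\bar\sigma$, and it is set by the wheel with the worse slip bound alone.

*Proof of (a).* The idea is to move slightly back and forth while $\theta^{(m)}$ exceeds every possible value of $\sigma^{(m)}$.

Fix $K>L$, with $K<L_*$ if $m=n$. Let $P$ be a nonzero $C^{m-1}$ spline of degree $m$ supported in $[0,1]$. Since $P^{(m)}$ is piecewise constant, $P$ can be scaled so that $|P^{(m)}|\le1$ and $P^{(m)}=1$ on some open interval. Let $B\ge0$ be smooth and supported in that interval, with $\int B=1$.

*Initial phase.* If $q_0=0$, the robot stays at rest. Otherwise, rotate each wheel in turn through the angle $\vartheta=\min\{1,\|q_0\|\}$. The heading changes by $\mp r\vartheta/(ba_j)$, which reveals $a_l$ and $a_r$. From then on, any $(v,\omega)$ with

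$$|v^{(n-1)}|+h|\omega^{(n-1)}|\le W \tag{4}$$

can be produced by an admissible input. Turn in place to $\theta=0$ and drive straight to $x=0$. Each of these four motions uses a velocity profile proportional to $B(t/T)$, with the least admissible $T$. The phase has a duration bounded independently of the slip, and the pose remains $O(\|q_0\|)$.

*One cycle.* Suppose that the robot rests at $(0,y,0)$, and reset the clock to zero. Given $\mu\ne0$, let $\tau=|\mu|^{1/(2m+1)}$. On $[0,\tau]$ apply

$$\theta(t)=K\tau^mP(t/\tau),\qquad v(t)=(-1)^m\mu\,\tau^{-m-1}B^{(m)}(t/\tau).$$

On $[\tau,2\tau]$ apply $\omega=0$ and $v(t)=-x(\tau)\,\tau^{-1}B(t/\tau-1)$. The cycle ends at rest at a pose $(0,y^+,0)$. The estimates that follow are uniform over the slip as $\tau\to0$.

Let $F=(1-i\sigma)e^{i\theta}$ and $\sigma_0=\sigma(0)$. By Lemma A.1, the derivatives of $\sigma$ up to order $m$ are bounded. Also, $\theta^{(k)}=O(\tau)$ for $k<m$. Hence, on the support of $B(t/\tau)$,

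$$F^{(m)}=K(\sigma_0+i)-i\sigma^{(m)}+O(\tau).$$

Integrating $\dot z=vF$ by parts $m$ times gives

$$z(\tau)-z(0)=\frac{\mu}{\tau}\int_0^\tau B(t/\tau)F^{(m)}dt=\mu\big[K(\sigma_0+i)-is+O(\tau)\big],$$

where $s$ is an average of $\sigma^{(m)}$, so that $|s|\le L$. In the second half of the cycle $\dot y=-\sigma v$, and $y$ changes by $x(\tau)(\sigma_0+O(\tau))$. Therefore

$$y^+-y=\mu\big[K(1+\sigma_0^2)-s+O(\tau)\big].$$

Throughout the cycle $v^{(n-1)}=O(\tau)$. The quantity $h|\theta^{(n)}|$ is at most $hK<W$ if $m=n$, and is $O(\tau)$ if $m>n$. Thus there is $\tau_0>0$ such that, for $\tau\le\tau_0$, condition (4) holds and

$$c_1\le\frac{y^+-y}{\mu}\le c_2,\qquad c_1=\frac{K-L}{2},\quad c_2=K(2+\bar\sigma^2).$$

*Iteration.* While $y\ne0$, repeat the cycle with

$$\mu=-\operatorname{sgn}(y)\min\{|y|/c_2,\ \tau_0^{2m+1}\}.$$

Then $|y^+|\le|y|-c_1|\mu|$. After a number of cycles bounded in terms of $q_0$, both $|y|$ and $\tau$ decrease geometrically. The total duration is therefore bounded uniformly over the slip, and the pose tends to zero at its end. The input is zero afterwards. It remains admissible because its derivatives of order less than $n-1$ vanish at the end of every cycle. Within a cycle the pose moves by $O(\tau)$, and $\tau\le(|y|/c_2)^{1/(2m+1)}$. This gives (P1). ∎

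*Proof of (b).* The slip will hold the robot close to a circle centered at the target position of its worse wheel.

By reflection, assume that $\bar a_l=\bar a$, and fix $a_j=\bar a_j$. Near the origin define

$$\chi(z)=\arg(1+iz/h),\qquad G(q)=\tan\big(\theta-\chi(z)\big).$$

Since $z-ih=-i|z-ih|e^{i\chi}$, equation (1) gives

$$\frac{d}{dt}|z-ih|=v\cos(\theta-\chi)\,\big(\sigma-G(q)\big). \tag{5}$$

Suppose that a controller satisfies (P1). Take $\|q_0\|<\varepsilon'$, so that $\|q(t)\|\le\varepsilon$. In Step 1, $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$, uniformly in $t$, $q_0$ and the admissible signal $\sigma$.

*Step 1: the signal $g(t)=G(q(t))$ is an admissible lateral slip.* Both $v^{(n-1)}$ and $\omega^{(n-1)}$ are $O(1)$. Lemma A.1, applied to $\theta$ on intervals of length $\varepsilon^{1/n}$, gives $\omega^{(k)}=o(1)$ for $0\le k\le n-2$. In particular, $\omega=O(1)$ for every $n$. The identity

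$$\frac{d}{dt}\operatorname{Re}(ze^{-i\theta})=v+\omega\operatorname{Im}(ze^{-i\theta})$$

shows that the integral of $v$ over any interval of length at most one is $O(\varepsilon)$. Lemma A.1 then gives $v^{(k)}=o(1)$ for $0\le k\le n-2$.

Let $1\le k\le m$, and recall that $m\le n$. The derivatives of $\sigma$ up to order $m$ are bounded, so

$$z^{(k)}=v^{(k-1)}(1-i\sigma)e^{i\theta}+o(1),\qquad x^{(k)}=v^{(k-1)}+o(1).$$

The differential of $G$ at the origin is $d\theta-dx/h$, and the derivatives of $q$ of order less than $k$ are $o(1)$. By the chain rule,

$$g^{(k)}=\omega^{(k-1)}-\frac{v^{(k-1)}}h+o(1)=-\frac{v_l^{(k-1)}}{h}+o(1).$$

This is $o(1)$ if $k<n$, and has modulus at most $L_*+o(1)$ if $k=n$. Also $g=o(1)$. Hence $\varepsilon$ and $L'<L$ can be fixed so that, for every admissible $\sigma$,

$$|g|\le\bar\sigma,\qquad |g^{(k)}|\le1\quad(0<k<m),\qquad |g^{(m)}|\le L'.$$

*Step 2: the slip can copy $g$ with a small delay.* Let $\varphi(t)=t-\delta/(1+t^2)$. Then $\varphi'=1+O(\delta)$, and the higher derivatives of $\varphi$ are $O(\delta)$. For all small $\delta>0$, the map $\mathcal G:\sigma\mapsto g\circ\varphi$ therefore sends admissible lateral slips to admissible lateral slips.

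Set $\sigma_0\equiv G(q_0)$ and $\sigma_{k+1}=\mathcal G\sigma_k$. Set $t_0=0$ and $t_{k+1}=\varphi^{-1}(t_k)$. Since $\varphi(t)<t$ everywhere, $t_k\to\infty$. The signals $\sigma_1$ and $\sigma_0$ agree on $(-\infty,0]$. By causality and induction, $\sigma_{k+1}$ and $\sigma_k$ agree on $(-\infty,t_k]$. The limit $\sigma$ is thus admissible, and its own closed-loop trajectory satisfies $\sigma(t)=g(\varphi(t))$.

*Step 3: the robot cannot converge.* For this slip, $|\sigma(t)-g(t)|=O(\delta)/(1+t^2)$. Since $v$ is bounded, integrating (5) gives

$$\big|\,|z(t)-ih|-|z_0-ih|\,\big|\le C\delta\qquad\text{for all }t,$$

with $C$ independent of $\delta$. If $|z_0-ih|\ne h$, a small enough $\delta$ rules out $z(t)\to0$. Such initial poses exist arbitrarily close to the origin, so (P2) fails. ∎

### 3.3. Time-varying longitudinal and lateral slip

The longitudinal slip is now allowed to vary arbitrarily.

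**Assumption 2.** Assumption 1 holds with $m=n=1$ and $\bar a_l=\bar a_r=\bar a$. The signals $a_l(t)$ and $a_r(t)$ are merely measurable and may differ from each other.

Theorem 3.3(b) still rules out parking when $L>L_*$. The constant $W$ is now the linear speed that each wheel can guarantee. Define the *residual speed*

$$R=W-\frac{bL}{2}=(1-\lambda)W,\qquad \lambda=\frac{L}{L_*}.$$

A *reference* $q_{\rm ref}$ is a trajectory of the ideal robot with a bounded measurable input $(v_{\rm ref},\omega_{\rm ref})$. Write $s^+=\max\{s,0\}$.

**Theorem 3.4.** *Let Assumption 2 hold.*

*(a) Let $0\le V<R$, $0<c<R-V$ and $\varepsilon,\gamma>0$. There is a pose feedback such that*

$$d\big(p(t),q_{\rm ref}(t)\big)\le\big[d\big(p(0),q_{\rm ref}(0)\big)-ct\big]^++\varepsilon e^{-\gamma t},\qquad t\ge0, \tag{6}$$

*for every initial pose, every admissible slip and every reference with $|v_{\rm ref}|+h|\omega_{\rm ref}|\le V$. It uses only samples of the current reference pose, and it switches finitely often on bounded intervals.*

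*(b) Let $(v_{\rm ref},\omega_{\rm ref})$ be uniformly continuous. Suppose that, as $t\to\infty$, it has a limit point $(v_\infty,\omega_\infty)$ with $v_\infty\ne0$ and $|v_\infty|+h|\omega_\infty|>R$. Then there is an admissible slip for which no admissible input achieves $z-z_{\rm ref}\to0$.*

By (3), part (a) means that the position error and $\theta-\theta_{\rm ref}-\alpha$ decay exponentially. In part (b), even knowing the slip in advance does not help.

**Theorem 3.5.** *Let Assumption 2 hold with $L<L_*$, and let*

$$\mathcal T(q)=\frac{2\sqrt{(2+2\lambda)\,b|z|}+4|z|}{R}+\frac{h|\theta|}{W}.$$

*(a) For every $\varepsilon>0$, a pose feedback parks the robot globally in finite time, with $q(t)=0$ for $t\ge(1+\varepsilon)\mathcal T(q_0)$.*

*(b) If a controller achieves $q(T)=0$ from $q_0=(0,y_0,0)$ for all admissible slips, then*

$$T\ge(1-o(1))\,\frac{2\sqrt{(2-\lambda)\,b\,y_0}}{R}\qquad\text{as }y_0\to0^+,$$

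*where the term $o(1)$ does not depend on the controller.*

The ratio of the leading terms is $\sqrt{(2+2\lambda)/(2-\lambda)}$. It is less than two, and it tends to one as $L\to0$.

Both positive statements follow from one fact, proved next: the slipping robot can reproduce any motion of the ideal robot with speed at most $R$.

### 3.4. Reproducing the motion of the ideal robot

**Lemma 3.6.** *Let Assumption 2 hold with $R>0$, and let $T>0$. For every small $\tau>0$, pose feedbacks with finitely many switches can perform the following tasks from any time $t_0$.*

*(i) Obtain an estimate $\hat p=p(t_0)+O(\tau^2)$ whose position is $z(t_0)$, and achieve $p(t)=p^*(t)+O(\tau)$ on $[t_0,t_0+T]$. Here $p^*$ is any ideal trajectory of speed at most $R$ with $p^*(t_0)=\hat p$, and it may be chosen after $\hat p$ is known.*

*(ii) Given $\Theta$ with $h|\Theta|\le WT$, change $\theta$ by $\Theta+O(\tau)$ and $z$ by $O(\tau)$, in time at most $h|\Theta|/W+\tau$.*

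*The implied constants depend only on $T$ and the model constants.*

*Proof.* Divide time into steps $[t_k,t_{k+1}]$ of length $\tau$. Each step consists of a probe and a move.

*Probe.* Apply $\omega_l=\omega_r=U$ until $t_k'=t_k+\tau^2$, and set

$$\hat\alpha_k=-\arg\big[(z(t_k')-z(t_k))e^{-i\theta(t_k)}\big].$$

During the probe $v\ge W>0$, and $\psi$ varies by $O(\tau^2)$. By (2), $\hat\alpha_k=\alpha(t_k)+O(\tau^2)$. The first probe supplies the estimate $\hat p$, with course $\theta(t_0)-\hat\alpha_0$.

*Move.* Let a command $(D_k,\Theta_k)$ satisfy $|D_k|+h|\Theta_k|\le W\tau$. The left and right wheels are assigned the targets $S_{l,r}=D_k\mp h\Theta_k$. Their progress is measured by

$$s_{l,r}(t)=\operatorname{Re}\big[(z(t)-z(t_k'))e^{-i\theta(t_k')}\big]\mp h\big(\theta(t)-\theta(t_k')\big).$$

By (1), $s_j(t)=\int_{t_k'}^tv_j+O(\tau^2)$. Apply $\omega_j=U\operatorname{sgn}S_j$ until $s_j$ first equals $S_j$, and then stop that wheel for the rest of the step.

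A wheel that stops has covered $S_j+O(\tau^2)$. A wheel that does not stop has covered, in the correct direction, at most $|S_j|+O(\tau^2)$ and at least $W(\tau-\tau^2)\ge|S_j|-W\tau^2$. In both cases, the whole step satisfies

$$\theta(t_{k+1})-\theta(t_k)=\Theta_k+O(\tau^2),\qquad z(t_{k+1})-z(t_k)=\frac{D_k\,e^{i\psi(t_k)}}{\cos\alpha(t_k)}+O(\tau^2). \tag{7}$$

Part (ii) follows by taking $D_k=0$ and splitting $\Theta$ into $\lceil h|\Theta|/(W\tau)\rceil$ equal parts.

For part (i), let $(v^*,\omega^*)$ be the input of $p^*$, extended by zero, and let $\theta^*$ be its heading. Choose

$$D_k=\cos\hat\alpha_k\int_{t_k}^{t_{k+1}}v^*dt,\qquad \Theta_k=\int_{t_k}^{t_{k+1}}\omega^*dt+\operatorname{sat}(\hat\alpha_k-\hat\alpha_{k-1}),$$

where $\hat\alpha_{-1}=\hat\alpha_0$ and $\operatorname{sat}$ is the projection onto $[-L\tau,L\tau]$. The command is feasible, because

$$|D_k|+h|\Theta_k|\le R\tau+hL\tau=W\tau.$$

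Since $|\dot\alpha|\le|\dot\sigma|\le L$, the projection changes its argument by only $O(\tau^2)$. Summing (7) over $O(1/\tau)$ steps, the slip terms telescope:

$$\theta(t_k)-\theta(t_0)=\int_{t_0}^{t_k}\omega^*dt+\alpha(t_k)-\alpha(t_0)+O(\tau).$$

Hence $\psi(t_k)=\theta^*(t_k)+O(\tau)$. The position increment in (7) then equals $\int_{t_k}^{t_{k+1}}v^*e^{i\theta^*}dt+O(\tau^2)$. A second summation gives $p(t_k)=p^*(t_k)+O(\tau)$. Both trajectories are Lipschitz, so the estimate also holds between sampling times, and the last step can be cut short at $t_0+T$. ∎

### 3.5. Convergence of the tracking error

*Proof of Theorem 3.4(a).* Choose $H>0$ so small that

$$Re^{-\gamma H}\ge R-c,\qquad 2RHe^{\gamma H}\le\varepsilon.$$

Let $T_0=0$, $H_k=He^{-\gamma T_k}$ and $T_{k+1}=T_k+H_k$. Then $T_k\to\infty$ and $(R-c)H_k\le RH_{k+1}$.

On $[T_k,T_{k+1}]$ apply Lemma 3.6(i). Let $p^*$ move at speed $R$ along a path from $\hat p$ to $q_{\rm ref}(T_k)$ whose length is within $\tau$ of the infimum, stopping if it arrives. Put $E(t)=d(p(t),q_{\rm ref}(t))$. In time $s$, the reference moves at most $Vs$ in the metric $d$. By (3) and the triangle inequality, $\tau$ can be chosen, depending only on $k$ and the constants, so that

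$$E(T_k+s)\le[E(T_k)-Rs]^++Vs+(R-V-c)H_k,\qquad 0\le s\le H_k. \tag{8}$$

For $s=H_k$ this reads $E(T_{k+1})\le\max\{E(T_k)-cH_k,\ (R-c)H_k\}$. By induction,

$$E(T_k)\le\max\{E(0)-cT_k,\ RH_k\}.$$

Substituting into (8) gives $E(t)\le[E(0)-ct]^++2RH_k$ on $[T_k,T_{k+1}]$. On that interval $H_k\le He^{\gamma H}e^{-\gamma t}$, and (6) follows. ∎

*Proof of Theorem 3.4(b).* By reflection, assume that $\omega_\infty\ge0$. Let $s_0=\bar\sigma/L$. Choose times $t_k\to\infty$, at least $2s_0$ apart, along which the reference input tends to $(v_\infty,\omega_\infty)$. Set $a_l=a_r=\bar a$ and $\sigma(t_k+s)=Ls$ for $0\le s\le s_0$. Between these intervals, $\sigma$ returns to zero at rate $L$ and stays there. Every admissible input then gives $|v|+h|\omega|\le W$.

Suppose that some input achieves $z-z_{\rm ref}\to0$. Shift the intervals $[t_k,t_k+s_0]$ to $[0,s_0]$, and subtract multiples of $2\pi$ from the two headings. Along a subsequence, the headings and the reference input converge uniformly, by the Arzelà–Ascoli theorem, and $(v,\omega)$ converges weakly-$*$ in $L^\infty$. Denote the limits by the same symbols. Almost everywhere they satisfy $\dot\theta=\omega$, $\dot\theta_{\rm ref}=\omega_{\rm ref}$, $|v|+h|\omega|\le W$ and

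$$\frac{v}{\cos\alpha}\,e^{i(\theta-\alpha)}=v_{\rm ref}\,e^{i\theta_{\rm ref}},\qquad \alpha(s)=\arctan(Ls).$$

Near $s=0$ one has $v_{\rm ref}\ne0$. There, the continuous function $\theta-\alpha-\theta_{\rm ref}$ takes values in $\pi\mathbb Z$ and is therefore constant. It follows that $\omega=\omega_{\rm ref}+\dot\alpha$ and $|v|=|v_{\rm ref}|\cos\alpha$. Letting $s\to0$ gives $|v_\infty|+h(\omega_\infty+L)\le W$, contrary to the hypothesis. ∎

### 3.6. Bounds on the parking time

*Proof of Theorem 3.5(a).* The controller works in rounds. Let $q_0\ne0$, $\rho=|z_0|$ and $\ell=\sqrt{b\rho/(2+2\lambda)}$. First, use Lemma 3.6(i) to follow the path of Lemma 3.2 to the point $z=0$ at speed $R$. This motion is omitted if $\rho=0$. It takes a time $T_1\le(2\ell+2\rho+h\rho/\ell)/R$. Since $\theta=\psi+\alpha$, it ends with

$$z=O(\tau),\qquad |\theta|\le|\theta_0|+\rho/\ell+LT_1+O(\tau).$$

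Next, cancel the heading by Lemma 3.6(ii). The round ends at a pose $q_1=O(\tau)$. Using $hL/W=\lambda$ and $1/W=(1-\lambda)/R$, its duration is at most

$$\frac{2(1+\lambda)(\ell+\rho)+b\rho/\ell}{R}+\frac{h|\theta_0|}{W}+O(\tau)\le\mathcal T(q_0)+O(\tau).$$

Fix $\kappa\in(0,1)$ with $(1+\kappa)/(1-\kappa)\le1+\varepsilon$. Choose $\tau$, depending on $q_0$, so that the round lasts at most $(1+\kappa)\mathcal T(q_0)$ and $\mathcal T(q_1)\le\kappa\mathcal T(q_0)$. Repeating the round brings the pose to zero in total time at most $(1+\varepsilon)\mathcal T(q_0)$, after which the wheels stop. Property (P1) holds because $\dot q$ is bounded and $\mathcal T(q_0)\to0$ as $q_0\to0$. ∎

*Proof of Theorem 3.5(b).* It suffices to consider $T\le\min\{1,\bar\sigma/L\}$. Take $a_l=a_r=\bar a$ and

$$\sigma(t)=L\int_0^t\operatorname{sgn}x(s-T^3)\,ds,\qquad 0\le t\le T,$$

with $\sigma$ held constant before and after this interval. Because of the delay, the iteration in Step 2 of Section 3.2 produces such an admissible slip against any controller.

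On $[0,T]$, the signals $x$, $\theta$ and $\sigma$ are $O(T)$. Hence

$$\dot x=v+O(T^2),\qquad \dot y=(\theta-\sigma)\dot x+O(T^3),\qquad x\dot\sigma=L|x|+O(T^3).$$

The last estimate holds because $x(t)=O(T^3)$ whenever $x(t)$ and $x(t-T^3)$ differ in sign. Since $x(0)=x(T)=y(T)=0$, integration by parts gives

$$y_0=\int_0^T\big(x\omega-L|x|\big)dt+O(T^4).$$

Moreover, $\int_0^T\omega\,dt=0$ and $|\dot x|+h|\omega|\le W'$ for a constant $W'\ge W$ with $W'=W+O(T^2)$. Apply Lemma A.2 to $u=h\omega$, with $W'$ and $hL/W'$ in place of $W$ and $\lambda$. The result is

$$y_0\le\frac{R^2T^2}{4b(2-\lambda)}+O(T^4),$$

which implies the claim. ∎

## 4. Numerical example

This section evaluates the formulas, without simulation, for the robot of Burghi et al. (2021), which has $b=0.1624$ m and $r=0.0825$ m. Their test slip satisfies $1\le a_j\le2.5$ and $\sigma(t)=3e^{-0.03t}\operatorname{sinc}(t-35)$ for $t\ge0$. Since $|\operatorname{sinc}'|\le\pi/2$ in either normalization, it belongs to the class of Assumption 2 with $\bar a=2.5$, $\bar\sigma=3$ and $L=4.81\ \mathrm{s}^{-1}$.

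Against this whole class, parking is possible for $U\ge11.9$ rad/s and impossible for $U\le11.8$ rad/s. For a lateral offset of 1 cm, the bound $\mathcal T$ is about 37 s when $U=12$ rad/s and about 0.17 s when $U=42$ rad/s.

Their reference trajectory stops several times and satisfies $|v_{\rm ref}|+h|\omega_{\rm ref}|\le0.994$ m/s. With $U=42$ rad/s, the residual speed exceeds $0.995$ m/s. Theorem 3.4(a) therefore gives exponential convergence of the position error from every initial pose.

## 5. Conclusions

For the kinematic differential-drive robot, parking is decided, apart from the equality case, by whether the heading can change faster than the lateral slip. When the slip is faster, it can hold any stable closed loop near a curve that misses the target. With limited wheel speeds and a common longitudinal slip bound, the robot tracks references as an ideal robot of top speed $rU/\bar a-bL/2$ would. The amplitude of the lateral slip and the rate of the longitudinal slip do not enter this limit. The equality cases, the exact constant in the parking time and the effect of measurement noise are left open.

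## Appendix A. Supporting results

The first lemma is a standard form of the Landau–Kolmogorov inequality.

**Lemma A.1.** *If $|f|\le A$ and $|f^{(N)}|\le M$ on an interval of length $\ell$, then on that interval*

$$|f^{(k)}|\le C_N\big(A\ell^{-k}+M\ell^{N-k}\big),\qquad 0\le k<N,$$

*where $C_N$ depends only on $N$.*

*Proof.* Rescale to $\ell=1$. The Taylor polynomial of degree $N-1$ approximates $f$ and its first $N-1$ derivatives within $M$, so it is bounded by $A+M$. The claim follows from the equivalence of norms on polynomials of degree less than $N$. ∎

**Lemma A.2.** *Let $0\le\lambda<1$. Let $x$ be Lipschitz on $[0,T]$ and $u$ measurable, with $x(0)=x(T)=0$, $\int_0^Tu\,dt=0$ and $|\dot x|+|u|\le W$. Then*

$$J=\int_0^T\big(xu-\lambda W|x|\big)dt\le\frac{(1-\lambda)^2W^2T^2}{8(2-\lambda)}.$$

*Proof.* Rescale time so that $W=1$. Let the range of $x$ be $[-x_-,x_+]$, and put

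$$w=\frac{x_++x_-}{2},\qquad c=\frac{(1-\lambda)(x_+-x_-)}{2},\qquad f(x)=|x-c|-\lambda|x|.$$

The function $f$ is convex on each side of zero. Its values at $-x_-$ and $x_+$ equal $(1-\lambda)w$, and $f(0)=|c|\le(1-\lambda)w$. Hence $f\le(1-\lambda)w$ on the range of $x$.

Since $x$ visits both extremes and returns to zero,

$$\int_0^T|\dot x|\,dt\ge4w,\qquad \int_0^T|x||\dot x|\,dt\ge x_+^2+x_-^2\ge2w^2.$$

Using $\int u=0$ and $|u|\le1-|\dot x|$,

$$J\le\int_0^Tf(x)(1-|\dot x|)\,dt-\lambda\int_0^T|x||\dot x|\,dt\le(1-\lambda)wT-(4-2\lambda)w^2.$$

Maximizing over $w$ gives the bound. ∎
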